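# Lossless Boosting with Any Number of Classes, and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q-loss of Nock & Williamson (2019) is a proper loss for two classes whose mirror update can be computed exactly with $+,-,\times,/,|.|$. We ask which losses are *lossless* in this sense, and what the property costs. We construct one for any number of classes, and also for subsets and rankings. For two classes we list them all. We then show that exact arithmetic forces the weight of an example to decay like the inverse of its margin, and we determine the consequence for boosting. For a fixed number of classes, reaching training error $\varepsilon$ with edge $\gamma$ takes
$$\Theta\Big(\frac{1}{\gamma^2\varepsilon}\min\Big\{\ln\frac1{\gamma\varepsilon},\frac1\gamma\Big\}\Big)$$
rounds in the worst case. Our loss attains this rate with a constant step. No fixed lossless loss beats it, whatever the step sizes.

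## 1. Introduction

Training a classifier involves moving back and forth between scores and probabilities. With the usual losses, each crossing calls an exponential, a logarithm or a root finder, and must be rounded. Nock & Williamson (2019) showed that rounding can be avoided for two classes. Their Q-loss is strictly proper canonical, its surrogate is strictly convex and twice differentiable, its link covers the real line, and its mirror update needs only integer arithmetic. Their algorithm RATBOOST is built on it.

This is a single example, and it raises a question: *which losses are lossless, on which label sets, and how fast can they boost?* Even existence is unclear for three classes. Probabilities must sum to one, and enforcing this usually requires solving a nonlinear equation. We obtain three results.

(i) **Existence.** There is a lossless loss for every number $K$ of classes, with a mirror update costing $O(K\log K)$ operations. The construction extends to every rational well-centred polytope of labels.

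(ii) **Rigidity.** The inverse link of any lossless loss is piecewise birational. For any number of classes, its weights have $1/z$ tails. For two classes we get a complete list, in which the Q-loss is the only symmetric member with the least possible number of pieces.

(iii) **Price.** We prove matching upper and lower bounds on the number of boosting rounds. The dependence on $\varepsilon$ is exponentially worse than AdaBoost's.

After related work (§2) and definitions (§3), we give the loss in §4, rigidity in §5 and boosting rates in §6. Structured labels are treated in §7, and §8 concludes. The Supplementary Material (SM), after the references, contains all proofs.

## 2. Related work

Many multiclass losses are generated by convex potentials (Blondel et al., 2020), which can also be learned (Lam et al., 2023). Sparsemax (Martins & Astudillo, 2016) is piecewise linear, and 1.5-entmax (Peters et al., 2019) needs only a square root. Both send whole regions of scores to the same probability vector, so the scores cannot be recovered. We know of no earlier lossless loss for $K\ge3$. Polynomials with a birational gradient are a classical subject (Dolgachev, 2000). Here, birational pieces must be glued into a smooth convex potential with a prescribed range.

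Our construction borrows from three sources. The sums $\sum_j\min(p_j,p_k)$ are the probability–possibility transform of Dubois & Prade (1983), and also appear in serial cost sharing (Moulin & Shenker, 1992). Cutting a polytope into simplices with orthogonal edges is classical (Coxeter, 1973). Our inverse link can be viewed as a nonlinear spectral filter in the spirit of Burger et al. (2016), who obtain orthogonal decompositions from certain polyhedral functionals. We add that such a filter can be exactly invertible and have a $C^2$ strictly convex potential.

General boosting takes $\Theta(\gamma^{-2}\ln(1/\varepsilon))$ rounds (Freund, 1995; Freund & Schapire, 1997). Telgarsky (2012) obtains logarithmic dependence on $1/\varepsilon$ for a family of nonnegative losses. We show that no lossless loss is bounded below. Nock & Williamson (2019, Theorem 7) bound the average surrogate of RATBOOST in terms of unnormalised edges. We bound the training error, from both sides, under the usual normalised assumption.

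## 3. Definitions

▷ **Labels**: labels are the vertices of a polytope $P\subset\mathbb R^K$, and have rational coordinates. We write $E$ for the linear space parallel to $P$ and $\operatorname{ri}P$ for its relative interior. For $K$ classes, $P$ is the probability simplex $\Delta_K$ and class $y$ is identified with the basis vector $e_y$.

▷ **Arithmetic maps**: a map is *arithmetic* if it is computed by a finite loop-free program using rational constants, $+,-,\times,/,|.|$ and branching on signs. Our negative results allow branching. The losses of §4 and §7 can be evaluated without it.

▷ **Losses**: a *potential* is a differentiable convex $F:\mathbb R^K\to\mathbb R$ whose gradient $\sigma\doteq\nabla F$ takes values in $P$. The value $\sigma(z)$ then depends only on the projection of $z$ on $E$. The surrogate loss is $\ell_y(z)\doteq F(z)-\langle y,z\rangle$.

**Definition 1** *A potential, and its loss, are* lossless *if:*

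*(L1) $F$ is $C^2$ and its Hessian is positive definite on $E$;*

*(L2) $\sigma$ maps $E$ onto $\operatorname{ri}P$, with inverse denoted $\psi$ (the canonical link);*

*(L3) the mirror update $z\diamond p\doteq\sigma(\psi(p)-z)$ is arithmetic on $E\times\operatorname{ri}P$.*

If the label has mean $p\in\operatorname{ri}P$, the expected loss $F(z)-\langle p,z\rangle$ is minimal exactly when $\sigma(z)=p$. So the loss is strictly proper canonical. These are requirements (a)–(d) of Nock & Williamson (2019), with (L1) a slightly stronger form of their (b).

Translating the scores leaves $\diamond$ unchanged. We therefore take $\sigma(0)$ rational, and uniform when $P=\Delta_K$. Then $\sigma(z)=(-z)\diamond\sigma(0)$ is arithmetic too.

**Example 2** *The Bayes risk of the Q-loss is logarithmic near the boundary, which suggests the log-barrier for $K$ classes. It gives $\sigma_j(z)=1/(\nu-z_j)$, where $\nu$ makes the sum equal to one. For $z=(1,0,0)$ we get $\nu=2+\sqrt2$, so this loss is not lossless.*

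## 4. The multiclass Q-loss

For vectors sorted in decreasing order, let
$$g_k(z)\doteq\sum_{j}\max(z_j-z_k,0),\qquad \pi_k(p)\doteq\sum_j\min(p_j,p_k),\qquad \pi_{K+1}\doteq0 .$$

**Definition 3** *The multiclass Q-potential is the permutation-invariant function given, for $z_1\ge\dots\ge z_K$, by*
$$F^Q(z)\doteq z_1-\sum_{k=2}^K\frac{\ln(1+g_k(z))}{k(k-1)} .$$

**Theorem 4** *For every $K\ge2$, $F^Q$ is lossless on $\Delta_K$. If $z$ is sorted, then so is $p=\sigma(z)$, and*
$$\pi_k(p)=\frac1{1+g_k(z)},\qquad k=1,\dots,K. \tag{1}$$
*The probabilities and score differences are recovered from these numbers by*
$$p_j=\sum_{k=j}^K\frac{\pi_k-\pi_{k+1}}k,\qquad z_k-z_{k+1}=\frac1k\Big(\frac1{\pi_{k+1}}-\frac1{\pi_k}\Big)\quad(k<K). \tag{2}$$

(Proof in SM, Section B.) Each direction costs one sort and $O(K)$ operations. Despite the sort, the Hessian is continuous at ties. For $K=2$, the smaller probability is $1/(2+2|z_1-z_2|)$, which is the original Q-loss with scale $\varrho=1/2$. Replacing the right side of (1) by $\max(1-g_k,0)$ gives sparsemax.

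**Example 5** *For $z=(3,1,0)$ we have $g=(0,2,4)$, $\pi=(1,\frac13,\frac15)$ and $p=\frac1{15}(12,2,1)$. Starting from $p$, formula (2) returns the differences $2$ and $1$.*

## 5. What all lossless losses share

A *piece* of $\sigma$ is a rational map that agrees with $\sigma$ on a nonempty open subset of $E$. For $P=\Delta_K$, the *weight* of an example with class $y$ and score $z$ is $w_y(z)\doteq1-\sigma_y(z)$.

**Theorem 6** *Let $F$ be lossless.*

*(i) Every piece of $\sigma$ has a rational inverse.*

*(ii) If $P=\Delta_K$, then for every class $y$, the product $\tau\, w_y(\tau e_y)$ has a finite positive limit as $\tau\to\infty$. In particular, $\ell_y$ is unbounded below.*

(Proof in SM, Section C.) Part (ii) excludes every loss with a bounded Bayes risk. In one dimension, a rational map with a rational inverse is a Möbius map $(az+b)/(cz+d)$. This gives a classification, in the variables $z=z_1-z_2$ and $p=p_1$.

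**Corollary 7** *For two classes, the inverse links of lossless losses are exactly the increasing $C^1$ bijections $\sigma:\mathbb R\to(0,1)$, with $\sigma(0)=1/2$, that consist of finitely many Möbius maps with rational coefficients. Each has at least one breakpoint, and $F$ has no third derivative at any breakpoint. If $\sigma(-z)=1-\sigma(z)$ and there is only one breakpoint, the loss is the Q-loss with some rational scale $\varrho>0$.*

## 6. Boosting ensembles

We are given examples $(x_i,y_i)$ for $i=1,\dots,m$. Weak hypotheses $h$ take values in $[0,1]^K$. Algorithm 1 is the multiclass form of RATBOOST, with the loss and step sizes left free.

> **Algorithm 1**
>
> **Input** a sample and a lossless potential on $\Delta_K$;
>
> Step 1: let $H_0\leftarrow0$ and $p_i\leftarrow\mathbf 1/K$ for all $i$;
>
> Step 2: **for** $t=1,2,\dots$
>
> - Step 2.1: get $h_t$ from the weak learner, given $(p_i)_i$;
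> - Step 2.2: choose $\delta_t\in\mathbb R$ and let $H_t\leftarrow H_{t-1}+\delta_th_t$;
> - Step 2.3: let $p_i\leftarrow(-\delta_th_t(x_i))\diamond p_i$ for all $i$.

Thus $p_i=\sigma(H_t(x_i))$ after round $t$. The *error* of $H_t$ is the fraction of examples whose class is not the unique maximiser of $H_t(x_i)$. We make the weak learning assumption of AdaBoost.M2:

**(WLA)** Every returned $h$ has edge
$$\frac{\sum_i\sum_{j\ne y_i}p_{ij}\,\big(h_{y_i}(x_i)-h_j(x_i)\big)}{\sum_i\sum_{j\ne y_i}p_{ij}}\ \ge\ \gamma,\qquad\text{where } \gamma\in(0,1].$$

Under this assumption, AdaBoost.M2 reaches error $\varepsilon$ in $O(\gamma^{-2}\ln(K/\varepsilon))$ rounds (Freund & Schapire, 1997). For $\varepsilon\le1/4$, let
$$T^*(\gamma,\varepsilon)\doteq\frac{1}{\gamma^2\varepsilon}\min\Big\{\ln\frac1{\gamma\varepsilon},\frac1\gamma\Big\}.$$

**Theorem 8** *Run Algorithm 1 with $F^Q$ and $\delta_t=\gamma/K$, and suppose (WLA) holds. For every $T\ge1$, some $H_t$ with $t<2T$ has error at most*
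$$\frac{4K}{\gamma^2T}\Big(1+\min\Big\{\ln\Big(1+\frac{\gamma T}K\Big),\frac4\gamma\Big\}\Big).$$
*In particular, error $\varepsilon$ is reached within $O(K\,T^*(\gamma,\varepsilon))$ rounds.*

(Proof in SM, Section D.) Suppose that $1/\gamma$ is an integer and the hypotheses take values in $\{0,1\}^K$. All scores are then multiples of $\gamma/K$, so by (1) and (2) each probability has $O(K\log(KT/\gamma))$ bits. The exact computation therefore takes polynomial time.

The next theorem shows that neither another lossless loss nor a better line search improves the rate.

**Theorem 9** *For every lossless potential on $\Delta_K$ there are $c_0,\gamma_0>0$ with the following property. For all $\gamma\le\gamma_0$ and $\varepsilon\le1/4$, there are a sample and a weak learner satisfying (WLA) such that, however the steps $\delta_t$ are chosen, every $H_t$ with $t\le c_0T^*(\gamma,\varepsilon)$ has error greater than $\varepsilon$.*

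(Proof in SM, Section E.) The steps may be negative and may depend on $h_t$ and the whole history. The weak learner is adaptive. It keeps some examples near the decision boundary, which forces small net steps. It also drives others to large negative margins, building up a reserve of loss that it later releases as slowly as (WLA) permits.

## 7. More label sets for the Q-loss

For a nonempty face $A$ of $P$, let $c_A$ be the point of the affine hull of $A$ closest to the origin. We call $P$ *well-centred* if $c_A\in\operatorname{ri}A$ for every such face, including $P$ itself.

The points $c_A$ then define a barycentric subdivision of $P$. Hence every $z\in E$ has a unique expansion
$$z=\sum_{A\ne P}\lambda_A(z)\,(c_A-c_P),$$
in which the coefficients are nonnegative and the faces with $\lambda_A>0$ form a chain. We extend $\lambda_A$ to $\mathbb R^K$ by projecting on $E$. Let $k(A)$ be the codimension of $A$ in $P$, and put $s_k\doteq\sum_{k(A)\ge k}\lambda_A$.

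**Theorem 10** *Every rational well-centred polytope has a lossless potential, with*
$$\sigma(z)=c_P+\sum_{A\ne P}\frac{\lambda_A(z)\,(c_A-c_P)}{(1+s_{k(A)}(z))(1+s_{k(A)+1}(z))},$$
$$\psi(p)=\sum_{A\ne P}\frac{\lambda_A(p)\,(c_A-c_P)}{(1-s_{k(A)}(p))(1-s_{k(A)+1}(p))}.$$
*Both maps can be computed without branching.*

(Proof in SM, Section A.)

**Example 11** *The convex hull of all permutations of a rational vector is well-centred. Indeed, the vertices of the face maximising $\langle a,\cdot\rangle$ form one orbit under the permutations fixing $a$. Their average lies in the relative interior of the face and has the same inner product with each of them, so it is $c_A$. This covers classes, subsets of fixed size and rankings.*

## 8. Discussion and Conclusion

Exact mirror updates exist well beyond two classes. For classification they always come with $1/z$ tails, and these determine the best worst-case boosting rate.

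Theorem 9 concerns a fixed loss and stagewise updates. It does not cover losses redesigned for each $\varepsilon$, or algorithms that refit old coefficients. Nor does it cover other routes to exactness. For example, discrete AdaBoost keeps rational weights for binary-valued hypotheses by taking steps that are logarithms.

We leave open the optimal dependence on $K$, and whether every rational polytope has a lossless loss.

## Supplementary Material

### A. Proof of Theorem 10

**Orthogonal coordinates.** Let $r=\dim P$. Fix a maximal chain of faces $P=A_0\supset\dots\supset A_r$, and put $v_k\doteq c_{A_k}-c_{A_{k-1}}$. This vector is nonzero, parallel to $A_{k-1}$ and orthogonal to the directions of $A_k$. So $v_1,\dots,v_r$ is an orthogonal basis of $E$.

The cone generated by the vectors $c_{A_k}-c_P$ is
$$\Big\{\sum_ks_kv_k:\ s_1\ge\dots\ge s_r\ge0\Big\},$$
and these coordinates are the functions $s_k$ of §7. Over all maximal chains, the cones cover $E$, and their parts with $s_1<1$ cover exactly $\operatorname{ri}P-c_P$.

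**The potential.** Let $G(s)\doteq s-\ln(1+s)$, so that $G'(s)=s/(1+s)$ and $G''(s)=(1+s)^{-2}$. On the cone, define $F_0\doteq\sum_k\|v_k\|^2G(s_k)$. This expression is smooth on a neighbourhood of the cone, and orthogonality gives
$$\nabla F_0=\sum_kG'(s_k)v_k,\qquad\nabla^2F_0=\sum_kG''(s_k)\frac{v_kv_k^\top}{\|v_k\|^2}. \tag{3}$$

**Gluing.** Write $[f]_k\doteq f(s_k)-f(s_{k+1})$, with $s_{r+1}=0$. Let $\Pi_A$ be the projector onto the subspace of $E$ orthogonal to the directions of $A$. For $A=A_k$, this subspace is spanned by $v_1,\dots,v_k$. Summation by parts gives
$$F_0=\sum_k[G]_k\|c_{A_k}-c_P\|^2,\quad\nabla F_0=\sum_k[G']_k(c_{A_k}-c_P),\quad\nabla^2F_0=I_E+\sum_k[G'']_k\Pi_{A_k}.$$
The $k$-th terms vanish unless $\lambda_{A_k}(z)=s_k-s_{k+1}>0$. Such faces belong to every maximal chain whose cone contains $z$. Thus the value, gradient and Hessian agree wherever cones meet.

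The cones are closed and finite in number, so $F_0$ is $C^2$ on $E$. Extend it by projection and put $F(z)\doteq\langle c_P,z\rangle+F_0(z)$. Then (L1) follows from (3).

**Inversion.** The function $G'$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, with inverse $s/(1-s)$. By (3), $\sigma-c_P$ maps each cone onto its part with $s_1<1$, which proves (L2). The stated formulas follow from
$$\frac a{1\pm a}-\frac b{1\pm b}=\frac{a-b}{(1\pm a)(1\pm b)}.$$

Each $\lambda_A$ is continuous and piecewise linear with rational coefficients. A continuous piecewise linear function on a vector space, with finitely many pieces, is a maximum of minima of those pieces (Ovchinnikov, 2002). Maxima and minima can be written with $|.|$, so (L3) holds without branching. ∎

### B. Proof of Theorem 4

Let $u_k$ be the uniform distribution on the first $k$ classes. It is the point $c_A$ of the corresponding face of $\Delta_K$. For sorted $z$ we have $g_1=0$ and $g_{k+1}-g_k=k(z_k-z_{k+1})$. Modulo $\mathbf 1$, therefore,
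$$z=\sum_{k<K}(g_{k+1}-g_k)(u_k-u_K)=\sum_{k=2}^Kg_k(u_{k-1}-u_k).$$
So the coordinates of Section A are $g_K,\dots,g_2$, and $\|u_{k-1}-u_k\|^2=1/(k(k-1))$.

The linear part of the potential of Section A is $\langle u_K,z\rangle+\sum_{k\ge2}\langle u_{k-1}-u_k,z\rangle=z_1$. Hence that potential is $F^Q$, which is lossless.

Put $q_k\doteq1/(1+g_k)$ and $q_{K+1}\doteq0$. By (3),
$$p=u_1-\sum_{k=2}^Kq_k(u_{k-1}-u_k)=\sum_{k=1}^K(q_k-q_{k+1})u_k. \tag{4}$$
This vector is sorted, and
$$\pi_k(p)=kp_k+\sum_{j>k}p_j=\sum_{l\ge k}(q_l-q_{l+1})=q_k.$$
This proves (1), and (2) follows. ∎

### C. Proofs of Theorem 6 and Corollary 7

**Lemma 12** *Let $F$ be lossless on $\Delta_K$. If $\max_jz_j-\min_jz_j\le\tau$, then*
$$0\le\ell_y(z)-\ell_y(\tau e_y)\le2\tau\,w_y(z).$$

*Proof.* The function $\ell_y$ is invariant under adding multiples of $\mathbf 1$, and $\partial_j\ell_y=\sigma_j>0$ for $j\ne y$. It is therefore decreasing in each margin $z_y-z_j$, which gives the left inequality. By convexity, the difference is at most
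$$\langle\sigma(z)-e_y,z-\tau e_y\rangle=\sum_{j\ne y}\sigma_j(z)(z_j-z_y+\tau)\le 2\tau\,w_y(z).\qquad∎$$

We use two facts about an arithmetic map, both obtained by induction along its program.

- There are finitely many rational maps over $\mathbb Q$ such that every nonempty open subset of the domain contains a nonempty open set on which the map equals one of them.
- Along a line, the map is rational on each of finitely many intervals.

**Part (i).** Use rational coordinates on $E$ and on the affine hull of $P$. Let $R$ be a piece of $\sigma$. The maps $(a,z)\mapsto(z,\sigma(a))$ and $(a,z)\mapsto a-z$ are continuous and open. Applying the first fact twice, we find a nonempty open set on which the identity $\sigma(a-z)=z\diamond\sigma(a)$ reads
$$\tilde R(a-z)=D(z,R(a)). \tag{5}$$
Here $\tilde R$ is a piece and $D$ is rational. So (5) is an identity of rational functions over $\mathbb Q$.

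By (L1), the Jacobian determinants of $R$ and $\tilde R$ are not identically zero. In particular, $\mathbb Q(a)$ is a finite extension of $L\doteq\mathbb Q(R(a))$.

Let $\iota$ be an embedding of $\mathbb Q(a)$ into its algebraic closure that fixes $L$. Applying $\iota$ to (5), with $z$ fixed, gives $\tilde R(\iota a-z)=\tilde R(a-z)$. Thus $b\doteq\iota a-a$ is a period of $\tilde R$.

For indeterminate $x$, the rational function $\lambda\mapsto\tilde R(x+\lambda b)-\tilde R(x)$ vanishes at all integers, hence identically. Differentiating shows that the Jacobian of $\tilde R$ annihilates $b$, so $b=0$.

There is thus only one embedding. In characteristic zero this means that $\mathbb Q(a)=L$, so $a$ is a rational function of $R(a)$.

**Part (ii).** We first show that the conjugate $F^\star$ is infinite at $e_y$.

By (i), on a dense subset of $\operatorname{ri}\Delta_K$, the value of $\psi$ is that of one of finitely many rational maps. By continuity, the same holds wherever all these maps are defined. Choose such a point $q$, and put
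$$q_t\doteq q+t(e_y-q),\qquad\chi(t)\doteq\langle\psi(q_t),e_y-q\rangle=\frac{d}{dt}F^\star(q_t),\qquad 0\le t<1.$$
Outside a finite set, $\chi$ is a continuous selection among finitely many rational functions. Distinct rational functions agree only finitely often, so $\chi$ is rational just to the left of $1$.

Take a closed ball of radius $\rho$ around $q$ in $\operatorname{ri}\Delta_K$. For $p$ in this ball, monotonicity gives $\langle\psi(q_t)-\psi(p),q_t-p\rangle\ge0$. Choosing $p-q$ of length $\rho$ in the direction of $\psi(q_t)$ yields
$$t\chi(t)\ge\rho\|\psi(q_t)\|-O(1).$$
Since $q_t$ leaves every compact subset of $\operatorname{ri}\Delta_K$, we have $\|\psi(q_t)\|\to\infty$. So $\chi$ has a pole at $1$, its integral diverges, and $F^\star(q_t)\to\infty$. Convexity forces $F^\star(e_y)=\infty$, that is, $\inf\ell_y=-\infty$.

Now let $f(\tau)\doteq w_y(\tau e_y)=-\frac d{d\tau}\ell_y(\tau e_y)>0$. The left inequality of Lemma 12 shows that $\int_0^\infty f=\infty$.

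For any $p\in\operatorname{ri}\Delta_K$, divide the inequality $\langle\sigma(\tau e_y)-p,\tau e_y-\psi(p)\rangle\ge0$ by $\tau$. This gives $\liminf\sigma_y(\tau e_y)\ge p_y$, so $f\to0$. Finally, $f$ is rational for large $\tau$. A positive rational function that tends to zero and is not integrable is asymptotic to a positive multiple of $1/\tau$. ∎

**Corollary 7.** The second fact and part (i) show that $\sigma$ has the stated form.

Conversely, take any $\sigma$ of that form. Its derivative is positive. At a breakpoint, two distinct Möbius maps agree to first order. The numerator of their difference is a nonzero polynomial over $\mathbb Q$ of degree at most two, so it has exactly a double root there. The breakpoint is therefore rational, and the second derivatives differ. Hence $\sigma$ and its inverse are arithmetic, and $F'''$ does not exist at the breakpoint.

No single Möbius map sends $\mathbb R$ onto $(0,1)$, so there is a breakpoint. Under symmetry, a unique breakpoint must be $0$. The conditions $\sigma(0)=1/2$ and $\sigma(\infty)=1$ then give $\sigma(z)=1-\varrho/(2\varrho+z)$ for $z\ge0$, which is the inverse link of the Q-loss. ∎

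### D. Proof of Theorem 8

Put $\delta\doteq\gamma/K\le1/2$. Let $W_t$ and $L_t$ be the averages of $w_{y_i}(H_t(x_i))$ and $\ell_{y_i}(H_t(x_i))$ over the sample. The quantities $g_k$ and $\pi_k$ are computed after sorting.

**One round.** By (4),
$$w_y(z)\ge1-\max_jp_j=\sum_{k\ge2}\frac{\pi_k}{k(k-1)}\ge\frac{\pi_2}2.$$
By (3), the eigenvalues of the Hessian on $E$ are $\pi_k^2\le\pi_2$ for $k\ge2$.

Let $h\in[0,1]^K$. Its projection on $E$ has squared norm at most $K/4$. On the segment from $z$ to $z+\delta h$, the gap $g_2$ between the two largest scores changes by at most $1/2$, so $\pi_2$ at most doubles. The second derivative of $\ell_y$ in direction $h$ is thus at most $Kw_y(z)$ on this segment.

The numerator in (WLA) equals $\sum_i\langle e_{y_i}-p_i,h(x_i)\rangle$. Taylor's formula therefore gives
$$L_{t+1}\le L_t-\gamma\delta W_t+\tfrac12K\delta^2W_t=L_t-\tfrac12\gamma\delta W_t. \tag{6}$$

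**The excess loss.** We have $\ell_y(\tau e_y)=-\kappa\ln(1+\tau)$, where $\kappa\doteq1-1/K$. Put $X_t\doteq L_t+\kappa\ln(1+\delta t)$. Lemma 12 gives $0\le X_t\le2\delta tW_t$. Since $L_t\le L_0=0$, we also have $X_t\le\ln(1+\delta t)$.

Substituting $W_t\ge X_t/(2(1+\delta t))$ in (6) gives
$$X_{t+1}\le X_t+\frac\delta{1+\delta t}\Big(1-\frac{\gamma X_t}4\Big).$$
The right side is increasing in $X_t$ and fixes $4/\gamma$. As $X_0=0$, we get $X_t\le4/\gamma$ for all $t$.

**The error.** Summing (6) and using $X_{2T}\ge0$,
$$\frac{\gamma\delta}2\sum_{t=T}^{2T-1}W_t\le X_T+\ln2\le1+\min\{\ln(1+\delta T),4/\gamma\}.$$
Since $\sigma$ preserves order, a misclassified example has weight at least $1/2$. The error of $H_t$ is thus at most $2W_t$, which proves the bound. The last claim follows by taking $T$ to be a sufficiently large constant multiple of $KT^*(\gamma,\varepsilon)$. ∎

### E. Proof of Theorem 9

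By Theorem 6(ii) and continuity, there is $c\in(0,1]$ such that
$$w_y(\tau e_y)\ge\frac c{1+\tau}\qquad\text{for all } y \text{ and all } \tau\ge0. \tag{7}$$
Let $d(x)\doteq\sigma_1(xe_1)-1/K$. This function is increasing, $d(0)=0$, and by (L1) there is $\mu>0$ with $d'\ge\mu$ on $[-1,1]$. We assume that $\gamma\le\min\{\mu/28,\ c/(28K)\}$.

Scores and hypotheses matter only modulo $\mathbf 1$. Any hypothesis whose coordinates differ by at most $1$ on each example is therefore admissible, and so is its negative.

**The sample.** There are $n\doteq\lfloor1/(4\varepsilon)\rfloor$ *units*, all on distinct observations. A unit consists of a *block* of $K$ examples, one of each class, and a *sinker* of class $1$.

All units start out *held*. The learner gradually *releases* them, but never the last one. Let $N$ be the number held. An example is *free* unless it belongs to a held block, so at least $n$ examples are always free.

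All examples in held blocks will share one score $xe_1$. Each held block then has total weight $K-1$ and at least $K-1$ errors. As long as the strategy runs, the error is at least
$$\frac{K-1}{(K+1)n}\ge\frac1{3n}>\varepsilon.$$

**The strategy.** The learner plays in phases. Let $W$ be the total weight, $W_{\rm rel}$ that of the released units, $W_{\rm sink}$ that of the held sinkers, and $W_{\rm free}\doteq W_{\rm rel}+W_{\rm sink}$.

Before each phase, the learner releases units one at a time while $N>1$ and $W_{\rm rel}<2KN$. It then assigns a speed $\theta_i$ to each free example.

- If $N>1$, held sinkers get speed $-1$, and released examples get speed $(W_{\rm sink}+\gamma W)/W_{\rm rel}$.
- If $N=1$, all free examples get speed $\gamma W/W_{\rm free}$. If this exceeds $1$, the learner *gives up* and from then on returns the perfect hypothesis.

In the first case, $W_{\rm rel}\ge2KN$, $W_{\rm sink}\le N$ and $W\le W_{\rm rel}+KN$. The positive speed is then at most $1/4+3\gamma/2\le1$. So in every phase played, each speed is $-1$ or lies in $[\gamma,1]$. Writing $w_i$ for the weight of example $i$, we also have
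$$\sum_{i\text{ free}}\theta_iw_i=\gamma W. \tag{8}$$

Choose $\varsigma\in\{\pm1\}$ with $\varsigma x\le0$. Let $h$ equal $\theta_ie_{y_i}$ on free examples and $\varsigma e_1$ on held blocks. The learner returns $h$ or $-h$ for as long as one of them has edge at least $\gamma$. The phase ends when neither does. Thus (WLA) always holds.

**Each phase makes a small positive net step.** Let $\alpha$ be the net coefficient of $h$ accumulated during the phase, and put $x'\doteq x+\varsigma\alpha$. The numerator of the edge of $h$ is
$$\nu(\alpha)=\sum_{i\text{ free}}\theta_iw_i(\alpha)-NK\varsigma d(x').$$
By convexity, $w_i(\alpha)$ is nonincreasing when $\theta_i\ge\gamma$ and nondecreasing when $\theta_i=-1$. Both $\theta_iw_i(\alpha)$ and $(\theta_i-\gamma)w_i(\alpha)$ are therefore nonincreasing.

The held blocks have constant weight, and $\varsigma d(x')\le0$ for $\alpha\le0$. By (8), it follows that $\nu(\alpha)\ge\gamma W(\alpha)$ for all $\alpha\le0$. Every phase thus uses at least one round, and can end only with $\alpha>0$.

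In particular, a completed phase does not increase $W_{\rm rel}$. Just after a release, $W_{\rm rel}<2K(N+1)+K+1\le6KN$. Hence, at the start and end of every phase,
$$W\le7KN. \tag{9}$$

At the end of a phase we have $\nu(\alpha)>-\gamma W(\alpha)$, while the first sum in $\nu(\alpha)$ is at most $\gamma W(0)$. By (9), $\varsigma d(x')<14\gamma$, so $\varsigma x'\le14\gamma/\mu$. Also $\varsigma x'>\varsigma x$. By induction, $|x|\le14\gamma/\mu$ between phases, and
$$0<\alpha\le28\gamma/\mu\le1. \tag{10}$$

**The excess loss stays large.** Let $\tau$ be the sum of the net steps of the completed phases, and let $u\doteq\ln(1+\tau)$. Between phases, the coordinates of every score $z_i$ differ by at most $\tau$. Define
$$X\doteq\frac1n\sum_{i\text{ free}}\big(\ell_{y_i}(z_i)-\ell_{y_i}(\tau e_{y_i})\big).$$
By Lemma 12, every term is nonnegative, so a release cannot decrease $X$. Let primes denote values at the end of a phase. Convexity, (8) and (7) give
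$$X'\ge X-\frac{\gamma W\alpha}n+c\,(u'-u). \tag{11}$$

Suppose that $N>1$. Each held sinker has score $-\tau e_1$, so its term is at least $\ell_1(-\tau e_1)-\ell_1(0)\ge\tau/2$. Hence $N(1+\tau)\le n(2X+1)$. Since $\alpha\le1$, we also have $\alpha/(1+\tau)\le2(u'-u)$. Substituting these bounds and (9) in (11),
$$X'\ge X+(u'-u)\big(c-14K\gamma(2X+1)\big)\ge X+(u'-u)\Big(\frac c2-28K\gamma X\Big).$$

Put $b\doteq c/(112K)$ and $\Psi(u)\doteq b\min\{u,1/\gamma\}$. The last expression is nondecreasing in $X$, because $28K\gamma(u'-u)\le1$. At $X=\Psi(u)$, it is at least $\Psi(u)+c(u'-u)/4\ge\Psi(u')$. By induction, $X\ge\Psi(u)$ after all phases with $N>1$.

When $N=1$, we have $W\le7K$. By (11), each phase then increases $X+7K\gamma\tau/n$ by at least $c(u'-u)$. So between any two phases,
$$X+7K\gamma\tau/n\ge\Psi(u). \tag{12}$$

**Counting rounds.** If the learner never gives up, the error stays above $\varepsilon$ forever. Otherwise, when it gives up, $W_{\rm free}<\gamma W\le7K\gamma\le1/4$. Then $\tau>0$, since at $\tau=0$ every weight is at least $1/2$.

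Lemma 12 now gives $X\le14K\gamma\tau/n$. With (12), this yields
$$\tau\ge M\min\{\ln(1+\tau),1/\gamma\},\qquad M\doteq\frac{bn}{21K\gamma}\ge\frac b{168K\gamma\varepsilon}.$$
For $\gamma_0$ small enough, $M\ge\max\{3,(\gamma\varepsilon)^{-1/2}\}$.

If $\tau\le2$, the minimum is at least $\tau/2$, which contradicts $M\ge3$. So $\tau>2$, the minimum is at least $1$, and $\tau\ge M$. Substituting once more gives
$$\tau\ge M\min\{\ln M,1/\gamma\}\ge\frac M2\min\Big\{\ln\frac1{\gamma\varepsilon},\frac1\gamma\Big\}.$$
By (10), at least $\mu\tau/(28\gamma)\ge c_0T^*(\gamma,\varepsilon)$ phases have been played, where $c_0>0$ depends only on the potential. Each used at least one round, and the error exceeded $\varepsilon$ throughout. ∎
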